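# Gossip-based stochastic bandit algorithms with short messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In gossip-based bandit algorithms, a message carries statistics of all $K$ arms, or at least the name of one arm. We ask how short the messages can be before the network loses its linear speedup. In our setup, $N$ peers play for $T$ rounds, and in each round every peer sends one of $M$ symbols, without a sender's address, to two random neighbors. Our main result is that, for $N$ and $T$ polynomial in $K$, the threshold is $\log_2K$ bits, up to an additive $O(\log\log K)$. With $M=K+1$, an algorithm that never transmits an arm's name and its statistics in the same message attains the centralized minimax regret $\sqrt{KNT}+N$ up to logarithmic factors. With $M<K$, the worst-case loss lies between $(K/M)^{1/4}$ and $(K/M)^{1/2}$, again up to logarithmic factors. The lower bound holds even if every peer hears every message.

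## 1. Introduction

Szörényi et al. (2013) showed that a peer-to-peer (P2P) network can solve a stochastic bandit problem with a speedup linear in its size. Their algorithm, P2P-ε-GREEDY, puts $6K$ numbers in each message. They also proposed, without analysis, a "slim" variant whose messages concern a single arm. The goal of this paper is to find out how slim a message can be.

One might expect a single bit to suffice, since a network can broadcast any arm's name bit by bit in polylogarithmic time. We show that this expectation fails by a polynomial factor.

### 1.1. Multi-armed bandits

There are $K\ge2$ arms. Each pull of arm $i$ gives an independent reward in $[0,1]$ with unknown mean $\mu_i$. Fix an optimal arm $i^*$ and let $\Delta_i=\mu_{i^*}-\mu_i$. Each of $N\ge6$ peers pulls one arm in each of $T$ rounds, where $NT\ge K$. The *regret* is the expected sum of $\Delta_i$ over all pulls.

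Even a central controller has worst-case regret $\Omega(\mathcal R_c)$, where
$$\mathcal R_c=\sqrt{KNT}+N .$$
The first term is the lower bound of Auer et al. (2002) for $NT$ pulls of Bernoulli arms. The second is the cost of the first round.

### 1.2. P2P networks

We use the PERFECTOVERLAY protocol of Szörényi et al. (2013). After observing its reward, each peer chooses a symbol in $\{0,\dots,M-1\}$, where $M\ge2$ and silence counts as a symbol. A fresh uniformly random simple 2-regular graph on the peers is then drawn, and each peer receives the symbols of its two neighbors.

Messages are *anonymous*: a peer does not learn who its neighbors are. Both algorithms of Szörényi et al. work under this condition. Peers know $N,K,T,M$, the round number and their own index. They have private coins and unlimited memory.

### 1.3. Short messages and our results

Let $\mathcal R_M$ be the minimax regret with $M$ symbols. Put $\Lambda=\lceil10\log_2(NKT)\rceil$, and let a tilde hide powers of $\Lambda$. In Sections 3 and 4 we prove
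$$\tilde\Omega\Big(\mathcal R_c+N\sqrt{\min\{T,\tfrac{K^2}{NM}\}}\Big)\le\mathcal R_M\le\tilde O\Big(\mathcal R_c+N\sqrt{\min\{T,\tfrac KM\}}\Big).\tag{1}$$
These bounds determine the threshold on the message length (Corollary 6).

They also determine the regret when $M\ge K$, $N\le K$ or $T\ge N/M$, where it is $\tilde\Theta(\mathcal R_c)$. When $N\ge K$ and $T\le K^2/(NM)$, it is $\tilde\Theta(N\sqrt T)$. In this last range, peers beyond the first $K$ bring no further speedup.

In the remaining range the bounds do not match. Section 5 gives a second lower bound, which is stronger for large networks. It also shows that our upper bound is essentially optimal for all polynomial $N$ and $T$, unless multiparty set disjointness has unexpectedly efficient protocols.

### 1.4. Related research

Martínez-Rubio et al. (2019) attain the centralized regret up to an additive term, using $O(K)$ numbers per message. Hanna et al. (2022) compress rewards to a few bits, but for a central learner that knows which arm was pulled.

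Sankararaman et al. (2019), Chawla et al. (2020) and Newton et al. (2021) exchange only arm names. The last of these works is asymptotically optimal on a fixed instance as $T\to\infty$. For the worst case, the name-based algorithm of Agarwal et al. (2022) gives total regret $\tilde O(\sqrt{KNT}+N\sqrt T)$ on bounded-degree expanders. We obtain that rate with one anonymous bit per message, and with names we replace $N\sqrt T$ by $N$. From these works we borrow the division of the arms among the peers. Our elimination rule follows Even-Dar et al. (2006).

Copying a successful neighbor is known to simulate multiplicative weights (Celis et al., 2017; Lazarsfeld & Alistarh, 2023). Lazarsfeld and Alistarh obtain polylogarithmic regret per agent when the means are absolute constants and agents pulling the same arm share one reward. We use their adoption rule. To make it minimax optimal, we rescale the rewards and control the risk that the best arm dies out.

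Our first lower bound uses the hide-and-seek instances of Shamir (2014), together with information arguments in the style of Bar-Yossef et al. (2004) and Braverman et al. (2016). Asi et al. (2026) apply such arguments to noisy aggregation under privacy constraints. Our counts are exact, and the new step is to simulate the network by a few players who exchange histograms. The second lower bound also uses an observation of Håstad & Goldmann (1991): a monomial of degree below $k$ is visible to one of $k$ number-on-the-forehead players.

## 2. P2P-IMITATE: a peer-to-peer bandit algorithm with short messages

Each peer replaces a reward $\xi$ by a Bernoulli($\xi$) coin, so we may assume that rewards are binary. Set
$$h=\lceil K/N\rceil,\qquad r=\lceil K/(M-1)\rceil,\qquad\gamma=4\Lambda K/N .$$
Peer $j$ *owns* the arms $i\equiv j\pmod{\min\{N,K\}}$, of which there are at most $h$. Every arm has an owner. If $N\ge K$, every arm has at least $\lfloor N/K\rfloor$ owners.

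The peers communicate in two ways.

**Flooding.** A *flood* lasts $\Lambda$ rounds. A peer sends 1 if it started the flood or has received a 1 during it. The largest of a collection of $\Lambda$-bit keys is found by $\Lambda$ floods, most significant bit first. A peer starts the next flood if one of its keys extends the prefix found so far by a 1.

**Announcing.** Each arm has a distinct code $(u(i),v(i))\in\{1,\dots,r\}\times\{1,\dots,M-1\}$. A peer *announces* arm $i$ by sending $v(i)$ in round $u(i)$ of a block of $r$ rounds. Its two neighbors in that round thereby hear the name of the arm.

Unless told otherwise, a peer pulls the current *leader* arm and sends 0. If a failed flood leaves an instruction undefined, the peer pulls arm 1.

**Algorithm 1. P2P-IMITATE at peer $j$.** Initially the leader is arm 1 and all owned arms are *live*. In epoch $\ell=1,2,\dots$, let $\epsilon=2^{-\ell}$ and $m=\Lambda4^\ell$, and do the following.

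1. **Test** ($hm$ rounds). Pull each live arm $i$ exactly $m$ times, and let $s_{j,i}$ be the sum of its rewards.
2. **Flood** ($\Lambda^2$ rounds). Find the largest key $Ks_{j',i}+i-1$ in the network. Its arm becomes the leader, and $\theta$ denotes its empirical mean. Discard the live arms with $s_{j,i}/m<\theta-2\epsilon$.
3. **Imitate** (only if $\gamma\le1/2$ and $m\ge r$). Let $b_j$ be the owned arm if it is live, and the leader otherwise. Set $a_j=b_j$. Run $\lceil N/K\rceil$ *generations*, each as follows.
   - Pull $a_j$ for $m$ rounds, obtaining the empirical mean $\hat\mu$. Become a *speaker* with probability $\frac12+\frac{\hat\mu-\theta}{8\epsilon}$, clipped to $[0,1]$.
   - Pull $a_j$ for $r$ more rounds. If a speaker, announce $a_j$ in this block.
   - Let $Z_j$ be the number of names heard, with multiplicity. Replace $a_j$ by one of them, each with probability $1/\max\{\Lambda,Z_j\}$, and otherwise keep $a_j$.
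   - With probability $\gamma$, reset $a_j$ to $b_j$.

The algorithm stops after $T$ rounds. Whenever Step 2 is reached we have $m\le T$, so the keys fit in $\Lambda$ bits.

Steps 1 and 2 remove the arms that one peer can recognize as bad. Step 3 resolves smaller gaps, by letting the evidence for an arm accumulate in the number of peers that hold it. The resets protect the best arm from extinction.

## 3. Analysis

**Theorem 1.** *For every instance and every $M\ge2$, the regret of* P2P-IMITATE *is*
$$O\Big(\Lambda^3\big(\sqrt{KNT}+N\sqrt{\min\{T,r\}}\big)\Big).$$

Since $r\le1+2K/M$, this gives the upper bound in (1). For $M=K+1$ the regret is $O(\Lambda^3\mathcal R_c)$.

We begin with two properties of the overlay. The first follows from the weight argument in Lemma 4 of Szörényi et al. (2013).

**Lemma 2.** *(a) A flood started by some peer fails to reach all peers with probability at most $N^22^{-\Lambda}$.*

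*(b) Let $B,C$ be disjoint sets of peers, and let $p=2/(N-1)$. The number $e$ of edges between $B$ and $C$ in one round satisfies $\mathbb Ee=p|B||C|$ and $\operatorname{Var}e\le4\,\mathbb Ee$.*

*Proof.* (a) Give weight $N$ to one starting peer and 0 to the others. In each round, replace each weight $w_j$ by the average of the weights of the neighbors $j_1,j_2$. Put $z_j=w_j-1$ and $\Phi=\sum_jz_j^2$, so that $\sum_jz_j=0$. The next value of $\Phi$ is $\Phi/2+\frac12\sum_jz_{j_1}z_{j_2}$. By symmetry, the last sum has mean $-\Phi/(N-1)$. Hence $\mathbb E\Phi\le N^22^{-\Lambda}$ after $\Lambda$ rounds. An unreached peer has weight 0, which forces $\Phi\ge1$.

(b) Each pair is an edge with probability $p$. Given that $\{b,c\}$ is an edge, exactly three edges meet it, and each pair disjoint from it is an edge with probability $2/(N-2)$. Thus $\mathbb Ee^2\le\mathbb Ee\,\big(3+\frac{N-1}{N-2}\mathbb Ee\big)$. The claim follows from $\mathbb Ee\le N^2/(2N-2)\le N-2$. □

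Say that a test *fails* if its empirical mean is more than $\epsilon$ from the true mean.

**Lemma 3.** *With probability at least $1-1/(NT)$, no completed test or flood fails. If none has failed by the end of Step 2 of an epoch, then:*

- *all peers agree on $\theta$ and on the leader;*
- *$i^*$ is live at all its owners;*
- *every live arm, including the leader, has $|\mu_i-\theta|\le3\epsilon$ and $\Delta_i\le4\epsilon$.*

*Proof.* By Hoeffding's inequality and Lemma 2(a), the failure probability is at most $2NTe^{-2\Lambda}+TN^22^{-\Lambda}\le1/(NT)$.

Suppose that nothing has failed. By induction $i^*$ was tested in this epoch, so $|\theta-\mu_{i^*}|\le\epsilon$. Every empirical mean of $i^*$ is therefore at least $\theta-2\epsilon$. A surviving arm has its empirical mean in $[\theta-2\epsilon,\theta]$, which gives the remaining bounds. □

The next lemma is the main step. It shows that a generation with large regret increases the expected logarithm of the number of peers holding $i^*$.

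**Lemma 4.** *Condition on a history without failures up to the start of a generation. Let $n$ and $n'$ be the numbers of peers holding $i^*$ before and after it, and let $\bar\Delta=\frac1N\sum_j\Delta_{a_j}$ at its start. Then*
$$\mathbb E\ln(n'+1)\ge\ln(n+1)+\frac{\bar\Delta}{8\Lambda\epsilon}-2\gamma .$$

*Proof.* Every arm held in Step 3 is live at some peer, so Lemma 3 applies to it. Let $f(i)$ be the probability that a holder of arm $i$ speaks. Clipping occurs only if $|\hat\mu-\mu_i|>\epsilon$, and it changes the value by at most $1/\epsilon\le T$. Therefore
$$\Big|f(i)-\frac12-\frac{\mu_i-\theta}{8\epsilon}\Big|\le2Te^{-2\Lambda}\le\frac1N.\tag{2}$$

Let $Q$ be the set of holders of $i^*$. Let $U$ count the times $i^*$ is heard outside $Q$, and let $V$ count the times another name is heard inside $Q$. Put $W=(U-V)/\Lambda$ and $\alpha=\bar\Delta/(4\Lambda\epsilon)\le1$. By Lemma 2(b) and (2),
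$$\mathbb EW=\frac{pn}{\Lambda}\sum_{j}\big(f(i^*)-f(a_j)\big)\ge\alpha n-1 .$$

We next bound the variance of $W$. We have $\mathbb EU,\mathbb EV\le2n$. Given the speakers, each of $U,V$ is a sum over independent rounds of edge counts as in Lemma 2(b). Each therefore has expected conditional variance at most $8n$. Their conditional means are
$$p(N-n)\sum_{j\in Q}\sigma_j\qquad\text{and}\qquad pn\sum_{j\notin Q}\sigma_j ,$$
where the $\sigma_j$ are the independent indicators of speaking. Each of these has variance at most $n$. Hence $\operatorname{Var}W\le36n/\Lambda^2\le n/4$.

Given the speakers, $Z_j$ is a sum of independent $\{0,1,2\}$-valued variables of total mean at most 2. Since $2^z\le1+\frac32z$ for these values, $\mathbb E2^{Z_j}\le e^3$. So some $Z_j$ exceeds $\Lambda$ with probability at most $e^3N2^{-\Lambda}$.

Let $n_0$ be the number of peers with $b_j=i^*$. Then $n_0\ge N/(2K)$, so $\gamma n_0\ge2\Lambda$. Given the speakers and the overlays, $n'$ is a sum of independent indicators with mean
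$$(1-\gamma)(n+W)+\gamma n_0+\zeta ,$$
where $|\zeta|\le2N$, and $\zeta=0$ unless some $Z_j>\Lambda$. In particular $\mathbb E\zeta^2\le1$. It follows that
$$\mathbb En'\ge(1-\gamma)(1+\alpha)n+2\Lambda-2,\qquad\operatorname{Var}n'\le\mathbb En'+\frac n2+2\le2\,\mathbb En'.\tag{3}$$

For $x\ge1/(N+1)$ we have $\ln x\ge x-1-\frac\Lambda2(x-1)^2$. For $x\ge1/2$ this holds even with coefficient 1. For $x<1/2$ it follows from $\ln(N+1)\le\Lambda/8$. Apply it to $x=(n'+1)/y$, where $y=\mathbb En'+1$. By (3),
$$\mathbb E\ln(n'+1)\ge\ln y-\frac\Lambda y\ge\ln(y-\Lambda)\ge\ln\big((1-\gamma)(1+\alpha)(n+1)\big).$$
Finally, $\ln(1+\alpha)\ge\alpha/2$ and $\ln(1-\gamma)\ge-2\gamma$. □

*Proof of Theorem 1.* By Lemma 3, the pulls made after a failure contribute at most 1 to the regret. We bound each step on the event that nothing has failed in an earlier step. A step cut off by the horizon is bounded as if it were completed.

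Steps 1 and 2 of epoch $\ell$ pull only arms with gap at most $8\epsilon$. They cost at most $8\epsilon N(hm+\Lambda^2)$.

For Step 3, sum Lemma 4 over its at most $2N/K$ generations to get
$$\sum\mathbb E\bar\Delta\le8\Lambda\epsilon\big(\ln(N+1)+4\gamma N/K\big)\le136\Lambda^2\epsilon .$$
A generation lasts at most $2m$ rounds, so Step 3 costs $O(N\Lambda^32^\ell)$.

If $L$ is the last epoch to start, the total regret is therefore
$$O\big(N\Lambda^2+Nh\Lambda2^L+\mathbb 1\{\gamma\le\tfrac12\}\,N\Lambda^32^L\big).\tag{4}$$
For $L=1$ this suffices, because $Nh\le N+K\le\mathcal R_c$. Otherwise epoch $L-1$ was completed. Let $m'=\Lambda4^{L-1}$ be its sample size, so that $2^L=2\sqrt{m'/\Lambda}$.

If $\gamma>1/2$, then $Nh\le9\Lambda K$ and $m'\le T/h$. The middle term of (4) is then $O(\Lambda\sqrt{KNT})$.

If $\gamma\le1/2$, then $h=1$. When epoch $L-1$ included Step 3, we have $m'\le KT/N$. When it did not, $m'\le\min\{T,r\}$. In both cases (4) gives the claim. □

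## 4. A lower bound for shorter messages

The proofs in this section and the next use only that the overlay is drawn afresh in each round from a law invariant under relabeling the peers. They therefore also cover the complete graph, where each peer hears all the messages.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $N\ge K$, and let $t$ be an integer with $1\le t\le\min\{T,\,cK^2/(\Lambda NM)\}$. Every algorithm with $M$ symbols has regret at least $cN\sqrt t/\Lambda$ in the first $t$ rounds on some Bernoulli instance.*

All suboptimal arms of the hard instance have the same gap, which may be revealed to the peers. Taking the largest admissible $t$ gives the lower bound in (1). If $N<K$ or no $t$ is admissible, that bound already follows from $\mathcal R_M=\Omega(\mathcal R_c)$.

**Corollary 6.** *Fix $a\ge2$, and let $\rho(K,M)$ be the maximum of $\mathcal R_M/\mathcal R_c$ over $N,T\le K^a$. For $K\ge6$ and $M\le K+1$,*
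$$\Omega\Big(\frac{(K/M)^{1/4}}{\log^{3/2}K}\Big)\le\rho(K,M)\le O\big((K/M)^{1/2}\log^3K\big).$$
*Consequently, messages of $b$ bits keep $\rho$ polylogarithmic in $K$ if and only if $b\ge\log_2K-O(\log\log K)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $T=\lceil\sqrt{K/M}\rceil$ and $N=KT$. Then $\mathcal R_c=2N$, and both $T$ and $K^2/(NM)$ are of order $\sqrt{K/M}$. Apply Theorem 5, or $\mathcal R_M=\Omega(\mathcal R_c)$ if no $t$ is admissible. □

To prove Theorem 5, we simulate the network by a *blackboard protocol*. In such a protocol, players with private inputs, private coins and public coins take turns writing on a shared board.

**Lemma 7.** *Assign the peers publicly to $G$ players. Each player runs its own peers and supplies their rewards. Then $t$ rounds of the network can be simulated exactly with at most $GtM\Lambda/10$ bits on the board.*

*Proof.* In each round, every player writes how many of its peers send each symbol. Each count takes $\lceil\log_2(N+1)\rceil\le\Lambda/10$ bits. The counts define $N$ slots, each publicly labeled by a player and a symbol. Each player privately places its peers in its slots with the matching symbols.

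The public coins now draw an overlay on the slots, from which each player reads off what its peers receive. The placement is a bijection determined by the past. By invariance under relabeling, the induced overlay on the peers has the correct law and is independent of the past. □

Below, divergences and mutual informations are in nats.

**Lemma 8.** *Suppose that the players' inputs are independent under $\mathbb P$, and let $X_g$ be part of the input of player $g$. Let $Y$ consist of the public coins and the transcript. Let $\tilde{\mathbb P}$ have density $\prod_g\phi(X_g)$ with respect to $\mathbb P$, where $\frac14\le\phi\le4$ and $\mathbb E\phi(X_g)=1$. Then*
$$\mathrm{KL}(\mathbb P_Y\,\|\,\tilde{\mathbb P}_Y)\le32\,I(X_1,\dots,X_G;Y),$$
*where the information is computed under $\mathbb P$.*

*Proof.* For fixed public coins, the probability of a transcript given the inputs is a product of one factor per player. So the inputs remain independent given $Y$. The density of $\tilde{\mathbb P}_Y$ is therefore $\prod_gL_g$, where $L_g=\mathbb E[\phi(X_g)\mid Y]\ge\frac14$ has mean 1. Hence
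$$\mathrm{KL}=\sum_g\mathbb E[L_g-1-\ln L_g]\le\sum_g\mathbb E\frac{(L_g-1)^2}{L_g}\le4\sum_g\mathbb E(L_g-1)^2 .$$
Now $|L_g-1|$ is at most four times the total variation distance between the posterior and the prior of $X_g$. Pinsker's inequality gives $\mathbb E(L_g-1)^2\le8I(X_g;Y)$. Mutual information is superadditive over independent variables, which completes the proof. □

*Proof of Theorem 5.* Let $C$ be a large absolute integer, and set
$$G=\lceil N/K\rceil\le2N/K,\qquad s=C\Lambda t,\qquad\epsilon=\frac1{C\Lambda\sqrt t}.$$
Encode binary rewards as signs. In instance $i$, the sign of arm $i$ has mean $\epsilon$ and all other signs are fair. The gap is $\epsilon/2$.

**The simulation.** Assign the peers to $G$ players independently and uniformly, using public coins. For each arm $i$, player $g$ holds a stack $X_{g,i}$ of $s$ signs, from which it serves its peers' pulls of that arm. If it needs more, it *overflows* on arm $i$ and uses fair private coins.

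Let $Y$ consist of the public coins and the transcript from Lemma 7. Let $O_i$ be the least index of a player that overflows on arm $i$, or 0 if there is none. The players could announce $O_i$ by reporting in turn until the first overflow, so Lemma 8 applies to $(Y,O_i)$. Let $\mathbb P$ be the law under which all stacks are fair.

**Overflows are rare.** Under $\mathbb P$, the run of the network has the same law for every assignment, so it is independent of the assignment. Condition on a run in which arm $i$ is pulled at most $Gs/6$ times. A player's number of pulls of arm $i$ is then a sum of independent variables in $[0,t]$ with total mean at most $s/6$. By the Chernoff bound, it exceeds $s$ with probability at most $2^{-s/t}$.

Write $\delta_i=\mathbb P(O_i\ne0)$. At most $6Nt/(Gs)$ arms are pulled more than $Gs/6$ times, so
$$\frac1K\sum_i\delta_i\le\frac{6Nt}{KGs}+G2^{-C\Lambda}\le\frac7{C\Lambda}.$$
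The entropy of $O_i$ is at most $h_2(\delta_i)+\delta_i\ln G$, where $h_2$ is the binary entropy. By concavity, its average over $i$ is at most $h_2(7/C)+7/C$.

**A biased stack has a nearly bounded density.** The density of a biased stack is $\lambda(x)=\prod_{u\le s}(1+\epsilon x_u)$. We have $|\ln\lambda-\epsilon\sum_ux_u|\le s\epsilon^2=1/(C\Lambda)$. By Hoeffding's inequality, the biased probability of $\lambda>2$ and the fair probability of $\lambda<\frac12$ are each at most $e^{-C\Lambda/8}$.

Clip $\lambda$ to $[\frac12,2]$ and normalize it to obtain a density $\phi\in[\frac14,4]$. Each of these two operations moves it by at most $2e^{-C\Lambda/8}$ in $L^1$. Using $\phi$ in place of $\lambda$ for all $G$ stacks of an arm therefore changes probabilities by at most $2Ge^{-C\Lambda/8}\le0.1$.

**Some arm goes unnoticed.** Let $\kappa_i$ be the divergence in Lemma 8 for $(Y,O_i)$ when the stacks of arm $i$ are reweighted by $\phi$. Let $X$ denote all the stacks. Under $\mathbb P$ they are independent of one another and of the public coins, so
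$$\sum_iI(X_{1,i},\dots,X_{G,i};Y)\le I(X;Y)\le GtM\Lambda\le2cK .$$
Appending $O_i$ adds at most its entropy to the $i$th term. Hence
$$\frac1K\sum_i(\kappa_i+\delta_i)\le32\big(2c+h_2(7/C)+7/C\big)+7/C .$$
Choose $C$ large and then $c\le1/(6C)$ small, so that the right side is at most $0.02$. Fix an arm $i$ with $\kappa_i+\delta_i\le0.02$. By Pinsker's inequality, when the stacks of arm $i$ are truly biased, an overflow on that arm has probability at most $0.02+0.1+0.1<1/4$.

Until such an overflow, the simulation is a run on instance $i$. So on that instance, with probability at least $3/4$, the best arm is pulled at most $Gs$ times. The hypotheses imply $K\ge\Lambda/c$, so $Gs\le2CcNt\le Nt/2$. The regret is therefore at least $\frac34\cdot\frac{Nt}2\cdot\frac\epsilon2\ge cN\sqrt t/\Lambda$. □

## 5. Larger networks

Theorem 5 says nothing once $N\ge K^2/M$. We now show that no polynomial number of peers makes up for very short messages.

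In $k$-party set disjointness, the input is a matrix $x\in\{0,1\}^{k\times K}$. Player $g$ sees every row except row $g$, and the players must decide whether some column consists of ones. Let $D_k(K)$ be the least number of blackboard bits that suffices with public coins and error $1/3$. Sherstov (2014) proved that $D_k(K)=\Omega(\sqrt K/(k2^k))$. For deterministic protocols the bound $\Omega(K/4^k)$ is known (Rao & Yehudayoff, 2015).

**Theorem 9.** *Let $k\ge2$ and $1\le t\le T$, and suppose that $ktM\Lambda<D_k(K)$. Every algorithm with $M$ symbols has regret at least*
$$\frac{N^{1-1/k}\sqrt t}{640\,k^32^k}$$
*in the first $t$ rounds on some Bernoulli instance.*

**Corollary 10.** *For $N$ and $T$ polynomial in $K$,*
$$\mathcal R_M\ge K^{-o(1)}N\sqrt{\min\{T,\sqrt K/M\}}.$$
*If $D_k(K)\ge K^{1-o(1)}$ for every fixed $k$, then Theorem 1 is optimal up to a factor $K^{o(1)}$ for all such $N,T$ and all $M$.*

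*Proof.* Take the largest admissible $t$, or use $\mathcal R_M=\Omega(N)$ if there is none. Then let the constant $k$ be arbitrarily large. The term $\sqrt{KNT}$ is covered by $\mathcal R_M=\Omega(\mathcal R_c)$. □

In particular, one-bit messages lose a factor of at least $K^{1/4-o(1)}$ at $T=\lceil\sqrt K\rceil$, for every polynomial $N\ge K^{3/2}$.

For the proof of Theorem 9, set
$$\eta=\frac1{4k2^k},\qquad\sigma=\frac{\eta}{20kN^{1/k}},\qquad w=\frac\sigma{k\sqrt t}.$$
The matrix $x$ defines the Bernoulli instance $\mu_i=\frac12\big(1+w\sum_gx_{g,i}\big)$. No player knows these means. Nevertheless, the players can generate the rewards almost exactly.

**Lemma 11.** *Assign the peers to the $k$ players independently and uniformly. The players can supply rewards to their peers, without communication, so that the first $t$ rounds of the network are within total variation distance $0.01$ of a run on the instance defined by $x$.*

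*Proof.* A peer's *record* is its sequence $\omega=(i_1,\xi_1,i_2,\xi_2,\dots)$ of arms and reward signs. Call a positive function $F$ on records a *source* if $F(\emptyset)=1$ and
$$F(\omega)=\tfrac12\big(F(\omega,i,1)+F(\omega,i,-1)\big)\quad\text{for all }\omega,i .$$
A source answers a pull of arm $i$ by $\xi$ with probability $F(\omega,i,\xi)/(2F(\omega))$. If each peer $j$ is served by a source $F^{(j)}$, the run has density $\prod_jF^{(j)}(\omega_j)$ with respect to the run with fair signs.

For $S\subseteq[k]=\{1,\dots,k\}$, define the source
$$L_S(\omega)=\prod_v(1+z_v),\qquad z_v=w\,\xi_v\sum_{g\in S}x_{g,i_v}.$$
The true instance corresponds to $L_{[k]}$. Let $\mathcal S_g$ consist of the sets whose least missing element is $g$. Player $g$ can compute
$$A_g=1-k\sum_{S\in\mathcal S_g}(-1)^{k-|S|}(L_S-1).$$
Since $\sum_S(-1)^{k-|S|}=0$, we have
$$\frac1k\sum_gA_g=L_{[k]}-E,\qquad\text{where }E=\sum_{S\subseteq[k]}(-1)^{k-|S|}L_S.\tag{5}$$

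Let $F_g$ be $A_g$ frozen at the first prefix of the record at which $|L_S-1|>\eta$ for some $S\in\mathcal S_g$. As $|z_v|\le\eta/2$, these deviations are still at most $2\eta$ at that prefix. Thus $|F_g-1|\le1/4$, and $F_g$ is a source.

Player $g$ serves its peers with $F_g$. After averaging over the assignment, the run has the same law as if every peer were served with $\bar F=\frac1k\sum_gF_g$.

Replace $\bar F$ by $L_{[k]}$ one peer at a time. By (5), each replacement changes the law of the run, in total variation, by
$$\mathbb E\big(\bar F-L_{[k]}\big)_+\le\mathbb E|E|+2\,\mathbb P(\mathcal B).$$
Here the expectation refers to the run in which the peer concerned receives fair signs. The event $\mathcal B$ is that $|L_S-1|>\eta$ for some $S$ and some prefix of that peer's record. In this run, for each $S$, the $z_v$ are martingale differences bounded by $\sigma/\sqrt t$.

To bound $E$, expand $L_S=\sum_de_d(z_1,\dots,z_t)$ in elementary symmetric polynomials. The terms of
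$$e_d(z_1,\dots,z_t)=\sum_vz_v\,e_{d-1}(z_1,\dots,z_{v-1})$$
are orthogonal, so induction gives $\mathbb Ee_d^2\le\sigma^{2d}$. For a fixed record, $e_d$ has degree at most $d$ in the indicator vector of $S$. It therefore cancels from $E$ when $d<k$. Hence
$$\mathbb E|E|\le2^k\sum_{d\ge k}\sigma^d\le2(2\sigma)^k\le10^{-3}/N .$$

To bound $\mathbb P(\mathcal B)$, note that $|\ln L_S-\sum_vz_v|\le\sigma^2\le\eta/4$ on every prefix. So $\mathcal B$ requires some partial sum of the $z_v$ to exceed $\eta/4$ in absolute value. By the maximal Azuma inequality and $k^2N^{2/k}\ge k+\ln N$,
$$\mathbb P(\mathcal B)\le2^{k+1}\exp\big(-12k^2N^{2/k}\big)\le10^{-3}/N .$$
Summing over the $N$ replacements proves the lemma. □

*Proof of Theorem 9.* The claimed bound equals $wNt/8$. Suppose that an algorithm has smaller regret on every Bernoulli instance. The players simulate it using Lemmas 7 and 11. The public coins then select a uniformly random peer and round, and the responsible player announces the arm that was pulled. Players 1 and 2 together see all rows, so with two bits they check whether that column consists of ones. They accept exactly if it does.

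If $x$ has no such column, they never accept. Otherwise, every other column corresponds to an arm with gap at least $w/2$. In a true run, the announced arm is then suboptimal with probability at most $1/4$. The protocol therefore errs with probability at most $0.26$. It uses at most $ktM\Lambda/10+\lceil\log_2K\rceil+2\le ktM\Lambda$ bits, a contradiction. □

## 6. Conclusions and further work

An anonymous gossip message needs to be about as long as the name of an arm to preserve the minimax speedup, and it need not be longer. In this sense the slim design of Szörényi et al. (2013) has the right message size, although we have not analyzed their particular heuristic.

Two questions remain open. The first is the exact exponent in Corollary 6, which we have only placed between $1/4$ and $1/2$. By Corollary 10, a polynomial improvement on P2P-IMITATE would give a polynomial saving for multiparty set disjointness. The second is whether the threshold persists when peers see their neighbors' addresses, since Lemma 7 then no longer applies.
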